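\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{paralist}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\de}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

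\begin{document}
\title[Exchangeable Ensembles]{Strong Local Semicircle Law for Exchangeable Ensembles without Dominant Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove local semicircle laws for real symmetric $N\times N$ matrices whose entries on and above the diagonal are exchangeable. Neither a de-Finetti representation nor a decay of correlations is assumed. The matrix is scaled by the empirical standard deviation of its entries, and we require that the standardized entries are at most $N^{1/2-\gamma}$ in modulus for some $\gamma>0$. Then the semicircle law holds down to the scale $N^{-1+\tau}$, and the centered matrix has the bulk statistics of the GOE. If the empirical kurtosis is also bounded, we obtain the optimal error $1/(N\eta)$ up to factors $N^{\epsilon}$, as well as rigidity and the Tracy-Widom law for the centered matrix. This sharpens and extends the weak local law of Fleermann, Kirsch and Kriecherbauer for ensembles of Curie-Weiss type. The proof deforms the list of entries into one with boundedly many distinct values, which allows us to import estimates for independent entries.
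\end{abstract}
\keywords{random matrix, local semicircle law, exchangeable entries, sampling without replacement, universality}
\subjclass[2020]{60B20, 60G09.}
\maketitle

\section{Introduction}

Wigner's theorem predicts how many eigenvalues of a large random matrix lie in a fixed interval. A local semicircle law makes the same prediction for intervals which contain only $N^{\tau}$ of the $N$ eigenvalues. It is usually stated as a bound on $s(z)-m(z)$, the difference between the Stieltjes transforms of the empirical spectral distribution and of the semicircle distribution at $z=E+i\eta$. The law is called \emph{strong} if the error is $1/(N\eta)$, which is the contribution of a single eigenvalue. Here and in the rest of the introduction we ignore factors $N^{\epsilon}$.

For independent entries, the local law goes back to Erd\H{o}s, Schlein and Yau \cite{ESY} and its strong form to Erd\H{o}s, Yau and Yin \cite{EYY}; see \cite{BGK} for an exposition. Sparse matrices were treated in \cite{EKYY}, truncated entries with bounded fourth moment in \cite{LY}, and isotropic estimates in \cite{BEKYY}. For dependent entries there are local laws and universality results in \cite{Che,AEK,EKS,AEKS}. These works assume that distant parts of the matrix are almost independent.

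Exchangeable entries need not have this property. If a fixed list of numbers is written into the matrix in random order, then the sums over two disjoint thirds of the positions have correlation about $-1/2$, wherever the thirds are located. The global semicircle law for exchangeable entries is due to Chatterjee \cite{Cha}, who normalized by the empirical standard deviation, as we will. Further global results can be found in \cite{HKW,KK1,KK2} and, for matrices of ranks, in \cite{LC}. The work closest to ours is that of Fleermann, Kirsch and Kriecherbauer \cite{FKK}. They consider \emph{ensembles of Curie-Weiss type}, which are mixtures of i.i.d.\ ensembles whose conditional mean and variance are within $N^{-1/2}$ of $0$ and $1$. For the Stieltjes transform and for the resolvent entries they prove a weak local law with the error
\begin{equation}
\label{eq:FKK}
\frac{(N\eta)^{-1/2}}{\sqrt{\kappa+\eta+(N\eta)^{-1/2}}},\qquad \kappa=||E|-2|,
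\end{equation}
and they leave the strong law for future work.

In this paper we prove the strong law and remove the assumption that the ensemble is a mixture of i.i.d.\ ensembles. Theorem~\ref{thm:LL} applies to every exchangeable ensemble, on the event that no standardized entry exceeds $N^{1/2-\gamma}$ in modulus. The error is $1/(N\eta)$ if the empirical kurtosis is also bounded. We obtain an entrywise law if the mean is at most of the order of the standard deviation, and an isotropic law for the centered matrix if all empirical moments are bounded. In the deterministic normalization of \cite{FKK} one more error term appears, and we show that it is necessary (Corollary~\ref{cor:CW} and Remark~\ref{rem:sharp}). Theorem~\ref{thm:univ} gives bulk universality for the centered matrix under the bound on the entries alone, and the Tracy-Widom law if the kurtosis is also tight.

The main difficulty is the removal of the mixture assumption, since a mixture can be analyzed by conditioning on its parameter. A general exchangeable array is only a mixture of samples \emph{without} replacement. If the list that is sampled has at most $K$ distinct values, a classical counting argument bounds its probabilities by those of an i.i.d.\ sample, at the cost of a factor of order $N^{2K}$. If all values are distinct, the cost is exponential in $N^2$. Our main observation is that every list can be deformed into one with at most $K$ values in such a way that expectations of resolvent functionals change by an arbitrarily small power of $N$, provided $K$ is a large constant. This yields a general transfer principle, Theorem~\ref{thm:transfer}.

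The deformation is an analytic version of the degree principle for symmetric polynomials \cite{Tim,Rie}. It may be compared with Chatterjee's Lindeberg principle \cite{Cha}, which matches two empirical moments. Combining a comparison argument with an induction over spectral scales is an idea of Knowles and Yin \cite{KY}; we use the form of the induction from \cite{BKY}.

Section~\ref{sec:setup} states the results. Sections~\ref{sec:LL} and~\ref{sec:univ} contain the proofs of the two main theorems. In the Appendix we derive delocalization, rigidity and the semicircle law on small scales.

\section{Setup and Main Results}
\label{sec:setup}

\subsection{Exchangeable ensembles}

Let $I=\{(i,j):1\le i\le j\le N\}$ and $n=\#I=N(N+1)/2$. We identify real symmetric matrices with elements of $\R^I$. Let $\ev=N^{-1/2}(1,\ldots,1)^T$, so that $\Ecal=N\ev\ev^T$ is the matrix of ones.

\begin{definition}
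\label{def:ens}
A sequence of real symmetric random matrices $H=N^{-1/2}X$ is an \emph{exchangeable ensemble} if, for each $N$, the law of $(X_a)_{a\in I}$ is invariant under all permutations of $I$. We set
\[
\bar X=\frac1n\sum_{a\in I}X_a,\qquad S^2=\frac1n\sum_{a\in I}(X_a-\bar X)^2 .
\]
On $\{S>0\}$ we define the \emph{centered} and the \emph{rescaled} matrix by
\[
W=\frac{X-\bar X\Ecal}{S\sqrt N},\qquad \hat H=\frac HS=W+\frac{\sqrt N\bar X}{S}\,\ev\ev^T,
\]
and we put
\[
q=\Big(\max_{a\in I}|W_a|\Big)^{-1},\qquad \mu_p=\frac1n\sum_{a\in I}|\sqrt N\,W_a|^p .
\]
On $\{S=0\}$ we put $W=\hat H=0$, $q=0$ and $\mu_p=\infty$.
\end{definition}

Thus $q\le\sqrt N$, and $\mu_4$ is the empirical kurtosis.

\begin{example}
\label{ex:ens}
\begin{enumerate}[a)]
\item An ensemble is \emph{of Curie-Weiss type} \cite{FKK} if the $X_a$ are i.i.d.\ given a random parameter $t$ and the following holds for every $p$. The conditional moments $m_1(t)=\E(X_a|t)$ and $m_2(t)=\E(X_a^2|t)$ satisfy $\|m_1\|_{L^p}+\|m_2-1\|_{L^p}\le C_pN^{-1/2}$, and the conditional central $p$-th absolute moments of $X_a$ and $X_a^2$ are at most $C_p$.
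\item In the \emph{Curie-Weiss($\beta$) ensemble}, the $X_a$ are $n$ out of $N^2$ spins $y_k=\pm1$ with weight proportional to $\exp(\beta(\sum y_k)^2/2N^2)$. It is a mixture of i.i.d.\ ensembles for all $\beta\ge0$, and it is of Curie-Weiss type for $\beta\le1$, see \cite{FKK}.
\item Any deterministic list of $n$ numbers, for instance $1,\ldots,n$, placed in uniformly random order gives an exchangeable ensemble. Unless the list is constant, distinct entries are negatively correlated, so this is not a mixture of i.i.d.\ ensembles.
\end{enumerate}
\end{example}

\subsection{Stochastic domination and resolvents}

For $N$-dependent random variables $Z$ and $Z'\ge0$ we write $Z\prec Z'$ if $\Prob(|Z|>N^{\epsilon}Z')\le C_{\epsilon,D}N^{-D}$ for all $\epsilon,D>0$. The relation holds \emph{on an event} $\Omega$ if $\one_\Omega Z\prec Z'$. It holds \emph{uniformly} in a deterministic parameter if $C_{\epsilon,D}$ does not depend on that parameter. By choosing a nearly worst parameter for each $N$, one sees that a bound is uniform as soon as it holds along every sequence of parameters. We use this without further mention. An event holds \emph{with high probability} if its complement has probability $O(N^{-D})$ for all $D$. In the proofs, $N$ is always assumed to be large.

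For a real symmetric matrix $A$ we denote by $\lambda_1(A)\le\dots\le\lambda_N(A)$ its eigenvalues and by $\sigma_A$ their empirical distribution. The semicircle distribution $\sigma$ has the density $f_\sigma(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$ and the Stieltjes transform $m(z)=(-z+\sqrt{z^2-4})/2$. For $z=E+i\eta$ with $\eta>0$ we set $\kappa=||E|-2|$ and
\begin{gather*}
G_A(z)=(A-z)^{-1},\qquad s_A(z)=\frac1N\tr G_A(z),\\
\Lambda_A(z)=\max_{i,j}|G_A(z)_{ij}-m(z)\delta_{ij}|,\qquad
\Psi(z)=\sqrt{\frac{\Im m(z)}{N\eta}}+\frac1{N\eta}.
\end{gather*}
The spectral domain is $\Dcal_N(\tau)=\{|E|\le\tau^{-1},\ N^{-1+\tau}\le\eta\le\tau^{-1}\}$, as in \cite{FKK}. By interlacing,
\begin{equation}
\label{eq:rank}
|s_A(z)-s_{A'}(z)|\le\frac{\pi}{N\eta}\qquad\text{if }\operatorname{rank}(A-A')\le1 .
\end{equation}

\subsection{Main results}

\begin{theorem}
\label{thm:LL}
Fix $\gamma\in(0,1/2)$, $\tau\in(0,1)$ and positive constants $L$ and $(L_p)_{p\in2\N}$. The following bounds hold uniformly in $z\in\Dcal_N(\tau)$ and uniformly over all exchangeable ensembles.
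\begin{enumerate}[i)]
\item On $\{q\ge N^\gamma\}$,
\begin{equation}
\label{eq:av}
|s_{\hat H}(z)-m(z)|\prec\frac1{N\eta}+\min\Big(\frac1q,\frac1{q^2\sqrt{\kappa+\eta}}\Big).
\end{equation}
\item On $\{q\ge N^\gamma,\ \mu_4\le L\}$,
\[
|s_{\hat H}(z)-m(z)|\prec\frac1{N\eta}.
\]
\item On $\{q\ge N^\gamma,\ |\bar X|\le LS\}$,
\[
\Lambda_{\hat H}(z)\prec\Psi(z)+\frac1q .
\]
\item On $\{\mu_p\le L_p\text{ for all }p\in2\N\}$, uniformly in deterministic unit vectors $u,v$,
\[
|\langle u,G_W(z)v\rangle-m(z)\langle u,v\rangle|\prec\Psi(z).
\]
\end{enumerate}
\end{theorem}

Since $W$ is itself an exchangeable ensemble, i)--iii) also apply to $W$. The errors $1/(N\eta)$ and $\Psi$ are optimal for $|E|\le2$ already for Wigner matrices \cite{BGK}. The terms containing $q$ are those of \cite{EKYY}, and we do not claim that they are optimal.

\begin{theorem}
\label{thm:univ}
Let $H$ be an exchangeable ensemble with $\Prob(q\ge N^\gamma)\to1$ for some $\gamma\in(0,1/2)$.
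\begin{enumerate}[i)]
\item For every fixed $E\in(-2,2)$, the point process with the points $Nf_\sigma(E)(\lambda_k(W)-E)$ converges in distribution to the $\mathrm{Sine}_1$ process of intensity one, the bulk limit of the GOE.
\item If $\mu_4$ is also tight, then $N^{2/3}(\lambda_N(W)-2)$ converges in distribution to the Tracy-Widom law of the GOE.
\end{enumerate}
\end{theorem}

\begin{remark}
Both hypotheses of Theorem~\ref{thm:univ} hold if $\sup_N\E|X_{11}|^{4+\epsilon}<\infty$ and $\Prob(S\ge c)\to1$ for some $\epsilon,c>0$. This follows from Markov's inequality, and any $\gamma<\frac12-\frac2{4+\epsilon}$ is admissible.
\end{remark}

We now return to the deterministic normalization of \cite{FKK}.

\begin{corollary}
\label{cor:CW}
Let $H$ be an exchangeable ensemble with $\sup_N\E|X_{11}|^p<\infty$ for all $p$ and with $|\bar X|\le L$ with high probability. Suppose that $S^2-1\prec\Delta$, where $\Delta$ is deterministic and $\Delta\le N^{-c}$ for some $c>0$. Then, uniformly in $z\in\Dcal_N(\tau)$,
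\begin{equation}
\label{eq:CW}
|s_H(z)-m(z)|\prec\frac1{N\eta}+\frac{\Delta}{\sqrt{\kappa+\eta+\Delta}},\qquad
\Lambda_H(z)\prec\Psi(z)+\frac{\Delta}{\sqrt{\kappa+\eta+\Delta}} .
\end{equation}
In particular:
\begin{enumerate}[i)]
\item Every ensemble of Curie-Weiss type satisfies \eqref{eq:CW} with $\Delta=N^{-1/2}$.
\item Let $\beta\ge0$ and let $c_\beta$ be the largest solution of $\tanh(\beta c)=c$. The Curie-Weiss($\beta$) ensemble, divided by $(1-c_\beta^2)^{1/2}$, satisfies $|s-m|\prec1/(N\eta)$ and $\Lambda\prec\Psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
With high probability $S\in[1/2,2]$. Since $\max_a|X_a|\prec1$, we have $1/q\prec N^{-1/2}$. As $\Im m\ge c_\tau\eta$, the terms containing $q$ in Theorem~\ref{thm:LL} i) and iii) can therefore be dropped. The ensemble remains exchangeable when we condition on $S$. So we may apply the theorem at $z/S\in\Dcal_N(\tau/2)$ to $G_H(z)=S^{-1}G_{\hat H}(z/S)$. This approximates $s_H(z)$ and $G_H(z)$, with the errors $1/(N\eta)$ and $\Psi(z/S)$, by
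\[
m_S(z)=S^{-1}m(z/S)=\frac{-2}{z+\sqrt{z^2-4S^2}} .
\]
The roots $\sqrt{z^2-4S^2}$ and $\sqrt{z^2-4}$ lie in the same quadrant. Moreover $|m|\asymp|m_S|\asymp1$ and $|z^2-4|\asymp\kappa+\eta$. Hence
\begin{equation}
\label{eq:mS}
|m_S-m|\asymp\Big|\frac1{m_S}-\frac1m\Big|=\frac{2|S^2-1|}{|\sqrt{z^2-4S^2}+\sqrt{z^2-4}|}\asymp\frac{|S^2-1|}{\sqrt{\kappa+\eta+|S^2-1|}} .
\end{equation}
Together with $\Psi(z/S)\le C(\Psi(z)+|m_S-m|)$, this gives \eqref{eq:CW}.

In cases i) and ii), the Marcinkiewicz-Zygmund inequality, applied conditionally on $t$, gives $\bar X-m_1(t)\prec1/N$ and $n^{-1}\sum_aX_a^2-m_2(t)\prec1/N$. This proves i). For spins we have $S^2=1-\bar X^2$. If $\beta\le1$, then $c_\beta=0$ and $\bar X\prec N^{-1/2}$. If $\beta>1$, then $|m_1(t)|-c_\beta\prec1/N$ by \cite[Lemma 6]{KK1}; see (CW1) and (CW2) in \cite{FKK}. In both cases \eqref{eq:CW} holds for the rescaled ensemble with $\Delta=1/N$, and $\Delta/\sqrt\eta\le C/(N\eta)$.
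\end{proof}

\begin{remark}
\label{rem:sharp}
Corollary~\ref{cor:CW} i) implies the main theorem of \cite{FKK}, because $\Psi$ and $N^{-1/2}$ are both at most $C(N\eta)^{-1/2}$. In the bulk, the averaged error \eqref{eq:FKK} improves from $(N\eta)^{-1/2}$ to $(N\eta)^{-1}+N^{-1/2}$. The term containing $\Delta=N^{-1/2}$ cannot be reduced. Indeed, independent symmetric signs multiplied by $(1+N^{-1/2})^{1/2}$ form an ensemble of Curie-Weiss type, and \eqref{eq:mS} is a two-sided estimate. So the error $1/(N\eta)$ fails in this class unless the matrix is rescaled.
\end{remark}

\section{Proof of Theorem~\ref{thm:LL}}
\label{sec:LL}

For $x\in\R^I$ let $p_k(x)=\sum_ax_a^k$ and $\nu_x=n^{-1}\sum_a\delta_{x_a}$. Let $W_x$ be the matrix with the entries $x_{\pi(a)}$, where $\pi$ is a uniformly random permutation of $I$. Let $Y_x$ be the symmetric matrix with i.i.d.\ entries of law $\nu_x$. We call $x$ an \emph{urn} if
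\[
p_1(x)=0\qquad\text{and}\qquad p_2(x)=n/N .
\]
For two urns we write $y\preceq x$ if $p_k(y)\le p_k(x)$ for all even $k$. This implies $\|y\|_\infty\le\|x\|_\infty$.

Condition an exchangeable ensemble on the multiset of its entries. Then $\bar X$, $S$, $q$ and the $\mu_p$ become deterministic, and if $S>0$, the matrix $W$ has the law of $W_x$ for an urn $x$ with $\|x\|_\infty=1/q$. It therefore suffices to study $W_x$, uniformly in $x$. We will prove the following transfer principle.

\begin{theorem}
\label{thm:transfer}
Fix $\gamma,L>0$ and $d\in\N$. For each $N$, let $x$ be an urn with $\|x\|_\infty\le N^{-\gamma}$, let $\theta$ be real with $|\theta|\le L\sqrt N$, and let $z_1,\ldots,z_d$ satisfy $|\Re z_j|\le L$ and $\Im z_j\ge1/N$. Let $Q(A)$ be a polynomial of degree at most $d$ in the entries of the matrices $G_{A+\theta\ev\ev^T}(z_j)$ and their conjugates, and suppose that the moduli of its coefficients sum to at most $N^d$. If $Q(Y_y)\prec1$ uniformly in $y\preceq x$, then $Q(W_x)\prec1$.
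\end{theorem}

\subsection{Known results}

\begin{theorem}
\label{thm:known}
Fix $\gamma,L>0$. Let $Y$ be real symmetric with independent entries $(Y_a)_{a\in I}$ such that $\E Y_a=0$, $\E Y_a^2=1/N$ and $|Y_a|\le1/q$, where $q\ge N^\gamma$.
\begin{enumerate}[a)]
\item \textup{(\cite[Theorems 2.8, 2.9 and Lemma 4.4]{EKYY})} With high probability $\|Y\|\le3$. For $|\theta|\le L\sqrt N$, simultaneously in $|E|\le L$ and $0<\eta\le L$, the function $s_Y$ obeys the bound \eqref{eq:av}, and $\Lambda_{Y+\theta\ev\ev^T}\prec\Psi+1/q$.
\item \textup{(\cite[Theorems 3.6, 3.7]{LY})} Suppose that $\E Y_a^4\le L/N^2$, and define $\xi_k\in[-2,2]$ by $\sigma((-\infty,\xi_k])=k/N$. Then
\begin{equation}
\label{eq:rig}
|\lambda_k(Y)-\xi_k|\prec N^{-2/3}\min(k,N+1-k)^{-1/3},
\end{equation}
and the distribution functions of $\sigma_Y$ and $\sigma$ have uniform distance $\prec1/N$. In particular $|s_Y-m|\prec1/(N\eta)$. Moreover, $N^{2/3}(\lambda_N(Y)-2)$ converges to the Tracy-Widom law.
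\item \textup{(\cite[Theorem 2.12]{BEKYY})} If $\E|\sqrt NY_a|^p\le L_p$ for all even $p$, then $G_Y$ obeys the bound in Theorem~\ref{thm:LL} iv).
\end{enumerate}
\end{theorem}

In \cite{EKYY}, part a) is stated for $\theta\ge0$ and $\eta\le3$. Negative $\theta$ is covered by passing to $-Y$. For $3\le\eta\le L$ we argue as follows. Let $f$ be $s_A-m$ with $A=Y$, or $(G_A)_{ij}-m\delta_{ij}$ with $A=Y+\theta\ev\ev^T$, and let $\lambda$ be an eigenvalue of $A$ of largest modulus. If $\|Y\|\le3$, then by interlacing $(w-\lambda)f(w)$ is holomorphic off $[-3,3]$, and it vanishes at infinity. Cauchy's formula on the rectangle with the corners $\pm4\pm2i$ gives $|f(z)|\le C_L\oint\min(1,|f(w)|)\,|\de w|$. This is $\prec q^{-2}+N^{-1}$ in the first case and $\prec q^{-1}$ in the second, as required.

We put $\Gamma_A(z)=\max(1,\max_{i,j}|G_A(z)_{ij}|)$ and recall two standard facts; the first is \cite[Lemma 2.1]{BKY}.

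\begin{lemma}
\label{lem:res}
\begin{enumerate}[i)]
\item The functions $\eta\,\Gamma_A(E+i\eta)$ and $\eta\,|\langle\ev,G_A(E+i\eta)\ev\rangle|$ are nondecreasing in $\eta$.
\item Suppose that $A'$ differs from $A$ in at most $r$ positions of $I$, by at most $h$ in each. If $4rh\,\Gamma_A(z)\le1$, then $\Gamma_{A'}(z)\le2\Gamma_A(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real vectors $u,v$ we have $|\partial_\eta\langle u,Gv\rangle|\le\|Gu\|\|Gv\|$ and $\|Gu\|^2=\Im\langle u,Gu\rangle/\eta$. This gives i). The resolvent identity gives $\Gamma_{A'}\le\Gamma_A+2rh\,\Gamma_A\Gamma_{A'}$, and ii) follows.
\end{proof}

\subsection{Reduction to urns with few values}

Urns with few values are handled by the method of types.

\begin{lemma}
\label{lem:types}
If $y$ has at most $K$ distinct coordinates, then $\Prob(W_y\in\mathcal B)\le(n+1)^K\,\Prob(Y_y\in\mathcal B)$ for every set $\mathcal B$ of matrices.
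\end{lemma}

\begin{proof}
The entries of $Y_y$ form a rearrangement of $y$ with probability at least $(n+1)^{-K}$, see \cite[Theorem 11.1.4]{CT}. Given this event, $Y_y$ has the law of $W_y$.
\end{proof}

The next lemma is the central step. Let $\Phi:\R^I\to\R$ be smooth. We denote by $M_k(u)$ the supremum of the moduli of all $k$-th order partial derivatives of $\Phi$, taken over all points that arise from $u$ by multiplying at most $k+1$ coordinates with factors in $[0,1]$.

\begin{lemma}
\label{lem:flow}
Let $x$ be an urn and let $K\ge3$ be odd. There is an urn $y\preceq x$ with at most $K$ distinct coordinates such that, for every smooth permutation invariant $\Phi$,
\[
|\Phi(x)-\Phi(y)|\le C_K\,n^2\,\|x\|_\infty^{K+1}\sup_{u\preceq x}M_{K+1}(u).
\]
\end{lemma}

\begin{proof}
Suppose that $x$ has more than $K$ distinct coordinates. We construct a path of urns $u(t)\preceq x$ at whose end the number of distinct coordinates has dropped.

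\emph{Step 1: The path.} Let $w_0<\dots<w_K$ be the $K+1$ smallest values in $x$, with multiplicities $n_0,\ldots,n_K$. We keep all other coordinates fixed and move all copies of $w_j$ together, according to
\[
n_j\dot w_j=v_j,\qquad v_j=-\prod_{l\ne j}(w_j-w_l)^{-1}.
\]
Let $[0,t_*)$ be the maximal interval of existence in the region $w_0<\dots<w_K$. By the mean value theorem for divided differences, every smooth real $f$ satisfies $\sum_jv_jf(w_j)=-f^{(K)}(\zeta)/K!$ for some real $\zeta$. Therefore
\begin{equation}
\label{eq:pk}
\frac{\de}{\de t}p_k(u)=k\sum_{j=0}^Kv_jw_j^{k-1}=
\begin{cases}
0,&1\le k\le K,\\[1mm]
-\dfrac{k!\,\zeta^{k-K-1}}{K!\,(k-K-1)!},&k>K.
\end{cases}
\end{equation}
Since $K$ is odd, this is nonpositive for every even $k$. So $u(t)$ is an urn and $u(t)\preceq x$. The nonnegative quantity $p_{K+1}$ decreases at the constant rate $K+1$, hence $t_*<\infty$. Each $v_j$ has constant sign, so each $w_j$ is monotone and bounded and has a limit at $t_*$. By maximality, two of these limits coincide. Thus $u(t_*)$ has fewer distinct coordinates than $x$. Monotonicity also gives
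\begin{equation}
\label{eq:length}
\int_0^{t_*}\sum_j|v_j|\,\de t=\sum_jn_j|w_j(t_*)-w_j(0)|\le2n\|x\|_\infty .
\end{equation}

\emph{Step 2: The change of $\Phi$.} Fix $t<t_*$ and choose one index $a_j$ from the $j$-th moving group. Let $\phi$ be $\Phi$ as a function of the coordinates $a_0,\ldots,a_K$, all others being frozen at their values in $u(t)$. By symmetry, $\partial_a\Phi(u)=\partial_b\Phi(u)$ whenever $u_a=u_b$. Hence
\[
\frac{\de}{\de t}\Phi(u)=\sum_{j=0}^Kv_j\,\partial_j\phi(w).
\]
Let $\Pi$ be the Taylor polynomial of $\phi$ of degree $K$ at the origin. It is symmetric, so it is a polynomial in the first $K$ power sums of its $K+1$ variables. By the first case of \eqref{eq:pk} and the chain rule, $\sum_jv_j\partial_j\Pi(w)=0$. Taylor's theorem for $\partial_j\phi$ gives
\[
|\partial_j\phi(w)-\partial_j\Pi(w)|\le\frac{((K+1)\|x\|_\infty)^K}{K!}\,M_{K+1}(u).
\]
With \eqref{eq:length} we obtain $|\Phi(x)-\Phi(u(t_*))|\le C_K\,n\|x\|_\infty^{K+1}\sup_{u\preceq x}M_{K+1}(u)$.

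We repeat the construction, which does not depend on $\Phi$. After at most $n$ rounds, no more than $K$ distinct values are left.
\end{proof}

\subsection{The transfer principle}

Given $\theta$ and boundedly many spectral parameters $z_j$ with $\Im z_j\ge N^{-2}$, we abbreviate $\Gamma(A)=\max_j\Gamma_{A+\theta\ev\ev^T}(z_j)$. For a constant $B\ge0$, we call a smooth function $F:\R^I\to\R$ \emph{$B$-regular} if
\[
|\partial_{a_1}\cdots\partial_{a_k}F(A)|\le C_kN^B\,\Gamma(A)^k\qquad\text{for all }k\ge1,\ a_1,\ldots,a_k\in I\text{ and all }A.
\]
From now on, $M_k$ refers to the permutation invariant function $\Phi(u)=\E F(W_u)$.

\begin{lemma}
\label{lem:M}
Let $F$ be $B$-regular and $0\le\omega<\gamma$. Suppose that $\Gamma(W_u)\prec N^\omega$ uniformly over a family of vectors $u$ with $\|u\|_\infty\le N^{-\gamma}$. Then $M_k(u)\prec N^{B+k\omega}$ for every fixed $k$, uniformly over this family.
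\end{lemma}

\begin{proof}
Let $u'$ be one of the points in the definition of $M_k(u)$. Every $k$-th order derivative of $\Phi$ at $u'$ is bounded by $C_kN^B\E\Gamma(W_{u'})^k$. We construct $W_u$ and $W_{u'}$ from the same permutation. By Lemma~\ref{lem:res} ii), $\Gamma(W_{u'})\le2\Gamma(W_u)$ with high probability. On the exceptional events we use $\Gamma\le N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: The proof under an a priori bound.} Assume that
\begin{equation}
\label{eq:apriori}
\Gamma(W_u)\prec N^{\gamma/2}\qquad\text{uniformly in }u\preceq x.
\end{equation}
Let $F$ be $B$-regular and $D>0$. Choose an odd $K\ge3$ with $(K+1)\gamma/2\ge B+D+5$, and let $y$ be the urn from Lemma~\ref{lem:flow}. By Lemma~\ref{lem:M},
\begin{equation}
\label{eq:compare}
|\E F(W_x)-\E F(W_y)|\le CN^4\,N^{-(K+1)\gamma}\,N^{B+1+(K+1)\gamma/2}\le CN^{-D}.
\end{equation}
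We apply this to $F=|Q|^{2p}$ with $p\in\N$. The derivative of a resolvent entry is, up to sign, a sum of at most two products of two resolvent entries. Since $\Gamma\le N$ here, $F$ is $4pd$-regular. The number $K$ does not depend on $N$, so the hypothesis and Lemma~\ref{lem:types} give $Q(W_y)\prec1$. As $|Q|\le N^{2d}$, it follows that $\E|Q(W_y)|^{2p}\le C_pN$. By \eqref{eq:compare}, also $\E|Q(W_x)|^{2p}\le C_pN$. This holds for every $p$, so $Q(W_x)\prec1$ by Markov's inequality.

\emph{Step 2: The a priori bound.} We show that
\begin{equation}
\label{eq:Gamma}
\Gamma_{W_x+\theta\ev\ev^T}(E+i\eta)\prec1
\end{equation}
uniformly in all urns with $\|x\|_\infty\le N^{-\gamma}$ and in $|\theta|\le L\sqrt N$, $|E|\le L$ and $\eta\ge1/N$. This implies \eqref{eq:apriori}.

We prove \eqref{eq:Gamma} for $\eta\ge\eta_l=\max(N^{-l\gamma/2},N^{-1})$ by induction on $l$. The case $l=0$ is trivial. Suppose that the claim holds for $l$, and let $\eta_{l+1}\le\eta\le\eta_l$. By Lemma~\ref{lem:res} i), the bound \eqref{eq:apriori} holds at $z=E+i\eta$. Let $Q$ be a single entry of the resolvent at $z$. By Theorem~\ref{thm:known} a), $Q(Y_y)\prec1$ uniformly in $y\preceq x$. Step 1 gives $Q(W_x)\prec1$, and a union bound over the entries proves the claim for $l+1$. The induction ends after $\lceil2/\gamma\rceil$ steps.
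\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LL}]
We condition on the multiset of entries, so that $\hat H=W_x+\theta\ev\ev^T$ with $\theta=\sqrt N\bar X/S$. If $y\preceq x$, then the entries of $Y_y$ are centered, have variance $1/N$ and are bounded by $1/q$. For even $p$, their $p$-th moments are at most $\mu_pN^{-p/2}$. So in each of the four cases, the corresponding bound of Theorem~\ref{thm:known} holds for $Y_y$, uniformly in $y\preceq x$. In case iv) we use here that $\mu_8\le L_8$ implies $q\ge N^{1/5}$.

In i) and ii) we may take $\theta=0$ by \eqref{eq:rank}. In iii) we have $|\theta|\le L\sqrt N$, and iv) concerns $\theta=0$. We apply Theorem~\ref{thm:transfer}, taking for $Q$ the quantity $s-m$, $G_{ij}-m\delta_{ij}$ or $\langle u,Gv\rangle-m\langle u,v\rangle$, divided by the claimed error. All errors are at least $\tau/N$, so the coefficients of $Q$ are polynomially bounded. In iii) we finish with a union bound over $i$ and $j$.
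\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}
\label{sec:univ}

Lemma~\ref{lem:types} is too crude for limit distributions, so we need a second comparison. In the bulk we add a small Gaussian component, as in \cite{BY,HLY}. At the edge we compare $W_x$ with $Y_x$.

Convergence along every sequence of urns is uniform and can be integrated over the urn. It therefore suffices to treat $W_x$ for a sequence of urns with $\|x\|_\infty\le N^{-\gamma}$, and with $\mu_4\le L$ in part ii). We fix
\[
\delta=\gamma/20,\qquad \ell=N^{-1-\delta},\qquad \eta_*=N^{-1-2\delta}.
\]
Let $\Vcal$ be the set of vectors $cu$, where $c\in[1/2,2]$ and $u$ is an urn with $\|u\|_\infty\le8N^{-\gamma}$. We apply \eqref{eq:Gamma} with $\gamma/2$ in place of $\gamma$. By scaling and Lemma~\ref{lem:res} i),
\begin{equation}
\label{eq:V}
\Gamma_{W_v}(E+i\eta)\prec1+\frac1{N\eta}\qquad\text{uniformly in }v\in\Vcal,\ |E|\le3,\ \eta>0 .
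\end{equation}

\subsection{Counting eigenvalues}

Following \cite{EYY}, we smooth the counting function below the eigenvalue spacing. Let
\[
\Ncal_A(E)=-\frac1\pi\Im\sum_k\log(\lambda_k(A)-E-i\eta_*),\qquad \Ncal_A(-\infty)=0,\quad\Ncal_A(\infty)=N.
\]
For an interval $J=(E',E]$ with endpoints in $[-3,3]\cup\{\pm\infty\}$, let $\Ncal_A(J)=\Ncal_A(E)-\Ncal_A(E')$, and let $\#_A(J)$ be the number of eigenvalues in $J$. We write $J^{\pm\ell}$ for the interval enlarged or shrunk by $\ell$ at both ends. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,-3/4]$ and $\chi=1$ on $[-1/4,\infty)$. A \emph{counting observable} is a function
\[
F(A)=\prod_{j=1}^r\chi\big(\Ncal_A(J_j)-k_j\big),
\]
where $r$ is fixed, while the intervals $J_j$ and the integers $k_j$ may depend on $N$. We have $\partial_{(i,j)}\Ncal_A(E)=-\pi^{-1}(2-\delta_{ij})\Im G_A(E+i\eta_*)_{ij}$, so $F$ is $0$-regular. By \eqref{eq:V} and Lemma~\ref{lem:M},
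\begin{equation}
\label{eq:M3}
M_2(v)+M_3(v)\le N^{7\delta}\qquad\text{for all }v\in\Vcal .
\end{equation}

We call a random matrix $A$ \emph{admissible} if $\Im s_A(E+i\eta)\prec1$ uniformly in $|E|\le3$ and $\eta\ge1/N$. All matrices that we compare below are admissible, by \eqref{eq:V}, Theorem~\ref{thm:known} a) and \eqref{eq:rank}.

\begin{lemma}
\label{lem:count}
If $A$ is admissible, then with high probability
\[
\one\{\#_A(J_j^{-\ell})\ge k_j\text{ for all }j\}\le F(A)\le\one\{\#_A(J_j^{+\ell})\ge k_j\text{ for all }j\}.
\]
\end{lemma}

\begin{proof}
An eigenvalue $\lambda$ contributes to $\Ncal_A(E)$ a number in $[0,1]$ which differs from $\one\{\lambda\le E\}$ by at most $\eta_*/|\lambda-E|$. Moreover,
\[
\sum_{k:\,|\lambda_k-E|\ge\ell}\frac{\eta_*}{|\lambda_k-E|}\le\sum_k\frac{2N^\delta\eta_*}{|\lambda_k-E-i/N|}\le CN^{-\delta}\sum_{l\ge0}\Im s_A(E+i2^l/N)\prec N^{-\delta},
\]
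where we used $\Im s_A\le1/\eta$ for $\eta\ge1$. Thus $\#_A(J^{-\ell})-\frac14\le\Ncal_A(J)\le\#_A(J^{+\ell})+\frac14$ with high probability.
\end{proof}

For admissible matrices we write $A\simeq A'$ if $\E F(A)-\E F(A')\to0$ for all counting observables. By Lemma~\ref{lem:count}, the probability that $\#_A(J_j)\ge k_j$ for all $j$ then lies, up to $o(1)$, between the corresponding probabilities for $A'$ and the intervals $J_j^{\mp2\ell}$. We have $N\ell\to0$, the $\mathrm{Sine}_1$ process has no fixed atoms, and the Tracy-Widom law is continuous. Hence \emph{each of the two conclusions of Theorem~\ref{thm:univ} passes from $A'$ to $A$ if $A\simeq A'$.}

\subsection{Small changes of the mean}

Let $g_0=\langle\ev,G_A(E+i\eta_*)\ev\rangle$. The derivative of $\Ncal_{A+\theta\ev\ev^T}(E)$ in $\theta$ is $-\pi^{-1}\Im(g_0/(1+\theta g_0))$. Therefore
\begin{equation}
\label{eq:shift}
|\Ncal_{A+\theta\ev\ev^T}(E)-\Ncal_A(E)|\le|\theta g_0|\qquad\text{if }|\theta g_0|\le1/2 .
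\end{equation}
To use this we need a bound in the direction $\ev$ which does not require high moments.

\begin{lemma}
\label{lem:ee}
Fix $\gamma,L>0$. Let $u$ be an urn with $\|u\|_\infty\le N^{-\gamma}$, let $\rho=N\int|t|^3\de\nu_u(t)$, and let $z=E+i/N$ with $|E|\le L$. Then
\[
\langle\ev,G_{Y_u}(z)\ev\rangle\prec N\rho^2\qquad\text{and}\qquad\langle\ev,G_{W_u}(z)\ev\rangle\prec N^{1-2\gamma}.
\]
\end{lemma}

\begin{proof}
Every such urn satisfies $N^{-1/2}\le\rho\le N^{-\gamma}$. So the second bound follows from the first and Theorem~\ref{thm:transfer}.

Let $G=G_{Y_u}(z)$ and $p\in\N$. The moment $\E|N^{-2}\sum_{i,j}G_{ij}|^{2p}$ is the average, over $N^{4p}$ index tuples, of the expectation of a product $P$ of $2p$ entries of $G$ or $\bar G$. Let $V$ be the set of indices that occur exactly once in the tuple, and let $l=\#V$. We claim that $\E P\prec\rho^l$. At most $C_pN^{l+(4p-l)/2}$ tuples have a given value of $l$. So the claim implies that the moment is $\prec\sum_lN^{-(4p-l)/2}\rho^l\le C_p\rho^{4p}$, which proves the lemma.

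To prove the claim, split $\nu=\nu_u$ into its even and odd parts, $\nu=\nu^++\nu^-$. The measure $\nu^+$ is a centered probability measure of variance $1/N$. The signed measure $\nu^-$ annihilates $1$, $t$ and $t^2$, and $|\nu^-|\le\nu^+$. Hence
\begin{equation}
\label{eq:odd}
\Big|\int f\,\de\nu^-\Big|\le\frac\rho N\sup_{|t|\le N^{-\gamma}}|f'''(t)|.
\end{equation}
For $i\in V$, the product $P$ changes sign when all off-diagonal entries in row and column $i$ change sign. So its integral against a product measure vanishes if all these entries carry $\nu^+$.

Call $i\in V$ \emph{covered} if some entry in row $i$ carries $\nu^-$. We start from $\nu^{\otimes I}$, pick an uncovered $i\in V$, and replace one by one each factor $\nu$ at the off-diagonal positions of row $i$ by $\nu^+$. The final term of this telescoping sum vanishes. Each of the other terms has one new factor $\nu^-$, at some position $\{i,k\}$. In each term we continue until all of $V$ is covered, which takes at most $l$ steps.

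In every resulting term, at most $l$ entries carry $\nu^-$, and the others are independent with law $\nu$ or $\nu^+$. By Theorem~\ref{thm:known} a) and Lemma~\ref{lem:res} ii), the supremum of $\Gamma$ over all values in $[-N^{-\gamma},N^{-\gamma}]$ of the former entries is $\prec1$. It is also at most $N$. So by \eqref{eq:odd}, a term with $j$ factors $\nu^-$ is $\prec(\rho/N)^j$. A step that covers one new index has at most $N$ choices of $k$ and contributes the factor $\rho$. A step that covers two new indices has at most $l$ choices and contributes $l\rho/N\le l\rho^2$. This proves the claim.
\end{proof}

\subsection{Gradients of symmetric functions}

\begin{lemma}
\label{lem:grad}
Let $\Phi$ be smooth and permutation invariant, let $p_2(u)\le2n/N$, and put $r_a=|u_a|+N^{-1/2}$. There are numbers $\alpha_0,\alpha_1$ with $|\alpha_1|\le2M_2(u)$ such that, for all $a\ne b$,
\begin{align*}
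|\partial_a\Phi(u)-\alpha_0-\alpha_1u_a|&\le CM_3(u)\,r_a^2,\\
|(\partial_a^2-\partial_a\partial_b)\Phi(u)-\alpha_1|&\le CM_3(u)\,(r_a+r_b).
\end{align*}
\end{lemma}

\begin{proof}
There are indices $c\ne c'$ with $|u_c|,|u_{c'}|\le2N^{-1/2}$. Put $\alpha_1=(\partial_c^2-\partial_c\partial_{c'})\Phi(u)$ and $\alpha_0=\partial_c\Phi(u)-\alpha_1u_c$. If the coordinates $a,b,c,c'$ are set to zero, then $(\partial_a^2-\partial_a\partial_b)\Phi$ and $(\partial_c^2-\partial_c\partial_{c'})\Phi$ agree by symmetry. The mean value theorem gives the second bound.

Next, set the coordinates in $J=\{a,c,c'\}$ to zero. At this point the derivatives $\partial_j\Phi$, $\partial_j^2\Phi$ and $\partial_j\partial_l\Phi$ have values $\phi_1$, $\phi_2$ and $\phi_{11}$ that do not depend on $j\ne l$ in $J$. By Taylor's theorem,
\[
\partial_j\Phi(u)=\phi_1+(\phi_2-\phi_{11})u_j+\phi_{11}\sum_{l\in J}u_l+O(M_3r_a^2)\qquad(j\in J),
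\]
and $\alpha_1=\phi_2-\phi_{11}+O(M_3r_a)$. Subtracting the case $j=c$ from the case $j=a$ gives the first bound.
\end{proof}

In the next two proofs, $F$ is a counting observable and $\Phi(u)=\E F(W_u)$.

\subsection{The bulk}

We use the following case of \cite[Theorem 2.2]{LSY}. Let $Z$ be a GOE matrix with variances $(1+\delta_{ij})/N$, and let $t\asymp N^{-1+\delta}$. Let $V$ be deterministic and symmetric with $\|V\|\le N$, and suppose that $c\le\Im s_V\le C$ on
\begin{equation}
\label{eq:window}
\{z:\ |\Re z-E|\le N^{-1/4},\ N^{-1+3\delta/4}\le\Im z\le10\}.
\end{equation}
Let $w(z)$ be the unique solution of $w=s_V(z+tw)$ in the upper half-plane, and let $\varrho=\pi^{-1}\Im w(E+i0)$. Then the correlation functions of the points $N\varrho(\lambda_k(V+\sqrt tZ)-E)$ converge vaguely to those of $\mathrm{Sine}_1$. This process is determined by its correlation functions, so the point processes also converge in distribution.

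\begin{proof}[Proof of Theorem~\ref{thm:univ} i)]
Let $g\in\R^I$ have i.i.d.\ centered Gaussian coordinates of variance $1/N$, independent of $W_x$, and let $\bar g$ be their average. Put $t_0=N^{-1+\delta}$ and
\[
x_t=e^{-t/2}x+\sqrt{1-e^{-t}}\,(g-\bar g\Ecal),\qquad U=e^{-t_0/2}W_x+\sqrt{1-e^{-t_0}}\,g .
\]

\emph{Step 1: $W_x\simeq U$.} Gaussian integration by parts gives
\[
\frac{\de}{\de t}\E\Phi(x_t)=\frac12\,\E\Big[\frac1{Nn}\sum_{a\ne b}(\partial_a^2-\partial_a\partial_b)\Phi(x_t)-\sum_ax_{t,a}\,\partial_a\Phi(x_t)\Big].
\]
The variable $\sum_ax_ag_a$ is Gaussian with variance at most one, and $Np_2(g-\bar g\Ecal)$ has the law $\chi^2_{n-1}$. Hence with high probability $|p_2(x_t)-n/N|\le\sqrt N$ and $\|x_t\|_\infty\le2N^{-\gamma}$, and then $x_t\in\Vcal$. On this event we use Lemma~\ref{lem:grad}, \eqref{eq:M3} and $p_1(x_t)=0$. The bracket equals
\[
\alpha_1\Big(\frac{n-1}N-p_2(x_t)\Big)+O\Big(N^{7\delta}\sum_a\Big(\frac{r_a}N+|x_{t,a}|r_a^2\Big)\Big)=O(N^{7\delta+1-\gamma}).
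\]
The exceptional event is negligible, because the first two derivatives of $\Phi$ are $O(N^4)$ everywhere. So $\E\Phi(x_{t_0})-\Phi(x)=O(N^{8\delta-\gamma})$, which tends to zero.

The matrix $W_{x_{t_0}}$ has the law of $U^\circ=U-\theta\ev\ev^T$, where $\theta=\sqrt{1-e^{-t_0}}N\bar g\prec N^{-1+\delta/2}$. By Lemma~\ref{lem:ee} with $\gamma/2$ in place of $\gamma$, scaling and Lemma~\ref{lem:res} i), we have $\langle\ev,G_{U^\circ}(E'+i\eta_*)\ev\rangle\prec N^{1-\gamma+2\delta}$ for $|E'|\le3$. So \eqref{eq:shift} gives $U^\circ\simeq U$.

\emph{Step 2: The limit for $U$.} Put $t=(1-e^{-t_0})/2$ and $\tilde V=e^{-t_0/2}W_x+\sqrt t\,g$. Define $V$ in the same way, but with the diagonal of $g$ replaced by zero. A comparison of variances shows that $U$ has the law of $V+\sqrt tZ$, where $Z$ is an independent GOE matrix.

The ensemble $\tilde V$ is exchangeable, and with high probability it has $S=1+o(1)$ and $q\ge N^{\gamma/2}$. By Theorem~\ref{thm:LL} i) and a union bound over a fine grid, $s_{\tilde V}-m=o(1)$ uniformly on \eqref{eq:window}, with high probability. We have $\|V-\tilde V\|\prec N^{-1+\delta/2}$. If $\|V-\tilde V\|\le\eta/2$, Weyl's inequality gives $|s_V-s_{\tilde V}|\le2\|V-\tilde V\|\eta^{-1}\Im s_{\tilde V}$. So with high probability also $s_V-m=o(1)$ on \eqref{eq:window}, and $\|V\|\le N$. We condition on such a $V$ and apply the quoted theorem.

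It remains to identify $\varrho$. Fix $0<\epsilon<\Im m(E)/2$. For large $N$ and small $\eta>0$, the map $w\mapsto s_V(E+i\eta+tw)$ sends the closed disc of radius $\epsilon$ around $m(E)$ into itself. It has a fixed point there, which must be $w(E+i\eta)$. Hence $\varrho\to f_\sigma(E)$.
\end{proof}

\subsection{The edge}

We write $O_P(a_N)$ for a random variable whose quotient by $a_N$ is tight.

\begin{proof}[Proof of Theorem~\ref{thm:univ} ii)]
Let $Y=Y_x$, let $\bar Y$ be the average of $(Y_a)_{a\in I}$, and let $T^2=\frac Nn\sum_a(Y_a-\bar Y)^2$. Since $\mu_4\le L$, Chebyshev's inequality gives $\bar Y=O_P(N^{-3/2})$ and $T=1+O_P(N^{-1})$. By Bernstein's inequality, $T\ge1/2$ with high probability, and we work on this event.

We order $I$ and may assume that $x$ is increasing. Let $Y^\uparrow$ be the increasing rearrangement of $Y$, and let $y=(Y^\uparrow-\bar Y\Ecal)/T$. Then $y$ is a random urn with $\|y\|_\infty\le4N^{-\gamma}$, and $W_y$ has the law of $(Y-\bar Y\Ecal)/T$.

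\emph{Step 1: The limit for $W_y$.} The Tracy-Widom law holds for $Y$ by Theorem~\ref{thm:known} b). In Lemma~\ref{lem:ee} we have $\rho^2\le L/N$, so $\langle\ev,G_Y(E+i\eta_*)\ev\rangle\prec N^{2\delta}$. As $N\bar Y=O_P(N^{-1/2})$, the bound \eqref{eq:shift} gives $Y-\bar Y\Ecal\simeq Y$. The division by $T$ has no effect on the scale $N^{-2/3}$. Hence the Tracy-Widom law holds for $W_y$.

\emph{Step 2: The distance between $x$ and $y$.} Let $h(t)=t^3+t/N$ and
\[
\dist(u,v)=\sum_a|h(u_a)-h(v_a)|\asymp\sum_a|u_a-v_a|\,(|u_a|+|v_a|+N^{-1/2})^2 .
\]
Because $x$ and $Y^\uparrow$ are both increasing,
\[
\dist(x,Y^\uparrow)=\int_{-N^{-\gamma}}^{N^{-\gamma}}h'(t)\,\big|\#\{a:Y_a\le t\}-\#\{a:x_a\le t\}\big|\,\de t .
\]
The first count is binomial, and the second is its mean. Its variance is at most $\#\{a:|x_a|\ge|t|\}\le\min(n,L/t^4)$. So the integrand has expectation at most $3\sqrt L+1$, and $\dist(x,Y^\uparrow)=O_P(N^{-\gamma})$.

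Put $R(u)=\sum_a(|u_a|+N^{-1/2})^3$. Then $\E R(Y)=R(x)\le C\sqrt N$. Uniformly in $a$ we have $|y_a-Y_a^\uparrow|\le O_P(N^{-1})(|Y_a^\uparrow|+N^{-1/2})$. It follows that $\dist(Y^\uparrow,y)=O_P(N^{-1/2})$, and therefore
\[
\dist(x,y)=O_P(N^{-\gamma}),\qquad R(y)=O_P(\sqrt N).
\]

\emph{Step 3: $W_x\simeq W_y$.} We may assume that $\dist(x,y)\le1$. For $0\le t\le1$ let
\[
u(t)=\frac{(1-t)x+ty}{c(t)},\qquad c(t)^2=1-t(1-t)\frac Nn\,p_2(x-y).
\]
Since $p_2(x-y)\le C\sqrt N\dist(x,y)$, we have $c\ge1/2$ and $|\dot c|\le CN^{-1/2}\dist(x,y)$. Each $u(t)$ is an urn in $\Vcal$. In particular $\sum_a\dot u_a=\sum_au_a\dot u_a=0$, so the terms $\alpha_0$ and $\alpha_1u_a$ of Lemma~\ref{lem:grad} do not contribute to the derivative of $\Phi(u(t))$. By \eqref{eq:M3},
\[
\Big|\frac{\de}{\de t}\Phi(u(t))\Big|\le CN^{7\delta}\sum_ar_a^2|\dot u_a|\le CN^{7\delta}\dist(x,y)\Big(1+\frac{R(x)+R(y)}{\sqrt N}\Big)=O_P(N^{7\delta-\gamma}).
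\]
Thus $\Phi(y)-\Phi(x)\to0$ in probability. As $0\le\Phi\le1$, this gives $W_x\simeq W_y$.
\end{proof}

\appendix
\section{Implications for Eigenvectors and Eigenvalues}

Throughout, $H$ is an exchangeable ensemble and $\gamma,L>0$ are fixed.

\begin{corollary}[Delocalization]
On $\{q\ge N^\gamma,\ |\bar X|\le LS\}$ we have $\|v\|_\infty\prec N^{-1/2}$, simultaneously for all unit eigenvectors $v$ of $\hat H$ with eigenvalue in $[-L,L]$.
\end{corollary}

\begin{proof}
If the eigenvalue is within $1/N$ of $E$, then $|v_i|^2\le2N^{-1}\Im G_{\hat H}(E+i/N)_{ii}$. Apply \eqref{eq:Gamma} to $O(N)$ values of $E$.
\end{proof}

\begin{theorem}[Rigidity and semicircle law on small scales]
\label{thm:rig}
On $\{q\ge N^\gamma,\ \mu_4\le L\}$ the eigenvalues of $W$ satisfy \eqref{eq:rig}, uniformly in $k$. On the same event,
\[
\sup_J|\sigma_{\hat H}(J)-\sigma(J)|\prec\frac1N,
\]
where the supremum is over all intervals $J\subseteq\R$.
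\end{theorem}

\begin{proof}
It suffices to consider $W_x$ for an urn $x$. Let $\epsilon\in(0,1/2)$ and $D>0$, and let $h_k$ be $N^\epsilon$ times the right-hand side of \eqref{eq:rig}. Then $h_k\ge4\ell$. We have
\begin{align*}
\{\lambda_k\le\xi_k-h_k\}&=\{\#((-\infty,\xi_k-h_k])\ge k\},\\
\{\lambda_k>\xi_k+h_k\}&=\{\#((\xi_k+h_k,\infty))\ge N+1-k\}.
\end{align*}
By \eqref{eq:V}, the a priori bound \eqref{eq:apriori} holds at the scale $\eta_*$. So \eqref{eq:compare} applies to counting observables. Together with Lemma~\ref{lem:count}, it bounds the probability of each of the two events for $W_x$ by
\[
\Prob\big(|\lambda_k(W_y)-\xi_k|\ge h_k/2\big)+O(N^{-D}),
\]
where $y\preceq x$ has at most $K(\gamma,D)$ distinct coordinates. This is $O(N^{-D})$ by Lemma~\ref{lem:types} and Theorem~\ref{thm:known} b), which proves \eqref{eq:rig}.

The interval $[\xi_k-h_k,\xi_k+h_k]$ has $\sigma$-measure at most $CN^{2\epsilon-1}$. This gives the second claim for $W$, and interlacing gives it for $\hat H$.
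\end{proof}

In particular, on this event $\sigma_{\hat H}(J)/\sigma(J)-1\prec N^{-\tau}$, simultaneously for all intervals $J\subseteq[-2+\tau,2-\tau]$ of length at least $N^{-1+\tau}$. The corresponding statement for ensembles of Curie-Weiss type in \cite{FKK} requires length at least $N^{-1/2+\tau}$.

\end{document}
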